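\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Breaking the Tie Between Kernels in Centered Kernel Ridge Regression with Large Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elkhalil et al.\ showed that when the dimension $p$ and the training size $n$ grow proportionally, centered kernel ridge regression (CKRR) reaches the same minimum prediction risk with every smooth inner-product kernel that has a linear term. This paper asks which kernel wins the tie. We consider Gaussian data with a general covariance and a target that depends on finitely many directions. We prove that the minimum risks of two kernels differ at order $1/p$, below the $p^{-1/2}$ accuracy of existing risk formulas, and that the rescaled difference is asymptotically Gaussian with explicit mean and variance. The kernel enters through only two numbers. This gives the best kernel in closed form, and for some targets it is not positive definite. It also shows that the winner remains random in the limit. For linear targets, we compute the smallest error probability with which any procedure can name the winner from the training data, and find that it does not vanish. Targets that depend on the norm of the input can instead break the tie deterministically, at order $p^{-1/2}$.
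\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{ernel} ridge regression fits a linear model to a nonlinear image of the data, and the kernel defining this image is the main choice left to the user. In large dimensions this choice seems to lose its effect. El Karoui \cite{elk} proved that an inner-product kernel matrix is close in operator norm to a linear one when the dimension $p$ and the training size $n$ are comparable. Elkhalil, Kammoun, Zhang, Alouini and Al-Naffouri \cite{src} used this to compute the limiting risk of centered kernel ridge regression (CKRR), the version with an unpenalized offset. They found that the kernel and the regularization parameter act through a single scalar. Once it is tuned, the linear, polynomial, sigmoid and exponential kernels all have the same limiting risk. On a given training set, however, one of them does best. We ask which one, by how much, and whether the data can reveal it.

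The equivalence with a linear model has been studied further in \cite{lr,lls,bmr,sa}, and polynomial analogues for larger sample sizes are given in \cite{gmmm,mis,pwz}. Closest to our question are the non-asymptotic deterministic equivalents of Misiakiewicz and Saeed \cite{ms}, which retain the whole spectrum of the kernel. For $n$ proportional to $p$, their guaranteed error, like that of \cite{src}, is of order $p^{-1/2}$ at best. This turns out to be much larger than the difference between kernels. Finer results concern other problems, such as central limit theorems for minimum-norm linear regression \cite{lxw} and finite-width corrections for random features \cite{kim}. We know of no earlier result that ranks tuned kernels in the proportional regime.

We analyze the difference of two risks on the same data, so that their common fluctuations cancel. Its limit law (Theorem~\ref{th1}) depends on the kernel only through its curvature at the origin and its slope on the diagonal. The mean of this law identifies the best kernel. Its standard deviation is of the same order, so even the best kernel loses with positive probability. Part of the fluctuation cannot be predicted from the training data (Theorem~\ref{th2}).

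The proofs use familiar tools: leave-one-out identities, a deformed penalty that generates the risk by differentiation (as in \cite{hmrt}), decoupling for the norms of kernel matrices (as in \cite{krm}), and Tikhomirov's form of Stein's method \cite{tik}.

Section~\ref{sec2} recalls CKRR and defines the risk gap. Section~\ref{sec3} states the results, Section~\ref{sec4} gives examples, and Section~\ref{sec5} concludes. The proofs are in the appendices.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|e\|_\Sigma^2=e^T\Sigma e$. The all-ones vector is $\one$ and the standard normal distribution function is $\Phi$. The symbols $O_P$ and $o_P$ denote orders in probability, and $C$ denotes constants independent of $p$.

\section{Background on centered kernel ridge regression}\label{sec2}
Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, forming the rows of $X$. Let $y_i=f(x_i)+\sigma\epsilon_i$, with independent standard normal $\epsilon_i$ and fixed $\sigma>0$. For the kernel $k(x,\tilde x)=g(x^T\tilde x/p)$ with Gram matrix $K$, the CKRR predictor is
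\begin{equation}\label{ckrr}
\widehat f(x)=\iota+\sum_i\alpha_ik(x_i,x),\qquad (K+\lambda I)\alpha+\iota\one=y,\qquad \one^T\alpha=0 .
\end{equation}
Eliminating the offset $\iota$ gives the centered form used in \cite{src}. As there, the prediction risk is $\cR_g=\E_{x_0,\epsilon}(\widehat f(x_0)-f(x_0))^2$ for a fresh input $x_0$, so it is a function of $X$. Put $c=p/n$, $\tau=\frac1p\tr\Sigma$ and $\tau_2=\frac1p\tr\Sigma^2$. We index the risk by the effective ridge
\[
\gamma=\frac{\lambda+g(\tau)-g(0)-\tau g'(0)}{g'(0)},
\]
which is $-z$ in \cite{src}. We take $\gamma>0$ and allow $\lambda$ to have either sign. For $x\sim\mathcal N(0,\Sigma)$, let
\[
\beta=\E\nabla f(x),\qquad h(x)=f(x)-\E f-\beta^Tx,\qquad J=\E[h(x)xx^T].
\]
Thus $h$ is orthogonal to affine functions, and $J$ describes its quadratic component. Let $m>0$ solve $(cm)^{-1}=\gamma+\frac1p\tr\Sigma T$, where $T=(I+m\Sigma)^{-1}$. After rearrangement, \cite[Theorem 1]{src} states that $\cR_g(\gamma)+\sigma^2=\cE(\gamma)+o_P(1)$, with
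\begin{equation}\label{first}
\cE=\frac{\sigma^2+\E h^2+\beta^T\Sigma T^2\beta}{1-\Delta},\qquad \Delta=\frac{m^2}{n}\tr\Sigma^2T^2 .
\end{equation}
The kernel does not appear in \eqref{first}. We fix a compact interval $\cI\subset(0,\infty)$ and study the \emph{risk gap}
\[
\cG_g=p\Big(\min_{\gamma\in\cI}\cR_g(\gamma)-\min_{\gamma\in\cI}\cR_{\lin}(\gamma)\Big),
\]
where $\lin$ stands for $g(\xi)=\xi$. Each kernel is tuned separately, on the same $X$.

\section{Main results}\label{sec3}
\subsection{Technical assumptions}
The objects $\Sigma$, $g$ and $f$ may depend on $p$, provided the constants below do not.

\begin{assumption}[Growth rate]\label{a1}
The matrix $\Sigma$ is positive definite, $\|\Sigma\|\le C$, $\tau\ge1/C$ and $1/C\le c\le C$.
\end{assumption}
\begin{assumption}[Kernel function]
The function $g$ is $\mathcal C^5$, $|g'(0)|\ge1/C$, and $|g^{(j)}(\xi)|\le Ce^{C|\xi|}$ for $0\le j\le5$.
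\end{assumption}
\begin{assumption}[Data generating function]
The function $f$ is $\mathcal C^1$, $f$ and $\nabla f$ have polynomial growth, and each moment of $f(x)$ and $\|\nabla f(x)\|$ is bounded uniformly in $p$.
\end{assumption}
\begin{assumption}[Tuning]\label{a4}
There is $\gamma_\star\in\cI$, at distance at least $1/C$ from the endpoints, such that $\cE(\gamma)-\cE(\gamma_\star)\ge(\gamma-\gamma_\star)^2/C$ on $\cI$.
\end{assumption}

We verify Assumption~\ref{a4} for $\Sigma=I$ in Section~\ref{opt}. We say that $f$ has \emph{finite index} if it is a function of $\Theta^Tx$ for a deterministic matrix $\Theta$ with at most $C$ columns. The synthetic target used in \cite{src} is of this kind.

\subsection{Limiting risk gap}
The two numbers through which the kernel acts are
\[
a=\frac{g''(0)}{2g'(0)},\qquad d=\frac{g'(\tau)}{g'(0)}-1 .
\]
To write their coefficients we deform the fixed-point equation. For small real $t$, let $m_t>0$ solve
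\[
\frac1{cm_t}=\gamma+\frac1p\tr\Sigma T_t,\qquad T_t=\big(I+(t+m_t)\Sigma\big)^{-1},
\]
and set
\[
F_t=m_t\Sigma T_t,\qquad \Delta_{tt'}=\frac1n\tr F_tF_{t'},\qquad \rho_t=m_t\big(h(x)+x^TT_t\beta\big),\qquad U_t=\rho_t+\zeta_t .
\]
Here $\zeta_t$ is a centered Gaussian process, independent of $x$, with covariance $\frac{\Delta_{tt'}}{1-\Delta_{tt'}}\E\rho_t\rho_{t'}$. A missing subscript means $t=0$, and a dot means $\partial_t$ at $t=0$. Implicit differentiation gives $\dot m=\Delta/(1-\Delta)$ and $\dot T=-\Sigma T^2/(1-\Delta)$. At $\gamma=\gamma_\star$, define
\begin{align*}
A_1&=\frac{2\tau_2^2cm^2\cE}{1-\Delta},& B_1&=\frac{m\|J\|_F^2}{1-\Delta},\\
A_2&=\frac{2\tau_2c^2m^2\cE\Delta}{1-\Delta},& B_2&=c\cov(\|x\|^2,\rho\dot\rho)-\frac{2cm^2\cE}{n}\tr\Sigma T\dot F,\\
s_1^2&=8\tau_2^2c^2\big(\E U^2\,\E\dot U^2+(\E U\dot U)^2\big),& s_2^2&=8\tau_2c^3\var(U\dot U).
\end{align*}

\begin{theorem}[Limiting risk gap]\label{th1}
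Let Assumptions \ref{a1}--\ref{a4} hold, and let $\delta>0$.
\begin{enumerate}
\item For every target, $B_2=O(\sqrt p)$ and $\cG_g=-2B_2d+O_P(p^{\delta})$.
\item If $f$ has finite index, then
\begin{equation}\label{main}
\cG_g=\mu_g+s_1aZ_1+s_2dZ_2+O_P(p^{-1/2+\delta}),\qquad
\mu_g=A_1a^2-2B_1a+A_2d^2-2B_2d .
\end{equation}
The pair $(Z_1,Z_2)$ is a function of $X$, does not depend on $g$, and converges in law to $\mathcal N(0,I_2)$. All six coefficients are bounded, and $A_1,A_2,s_1,s_2$ are bounded away from zero for large $p$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. The curvature $a$ lets the predictor learn a fraction of order $1/p$ of the quadratic component of $f$, at the price of added variance. The slope $d$ gives the $i$th sample its own ridge $\gamma+d(\|x_i\|^2/p-\tau)$, and so reweights the samples by their norms. Since $(Z_1,Z_2)$ is common to all kernels, \eqref{main} determines the limiting ranking of any finite list of kernels with distinct $(a,d)$. Kernels with the same $(a,d)$ have minimum risks within $O_P(p^{-3/2+\delta})$ of each other.

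\begin{remark}[The winner is random]
Let $f$ have finite index and $|a|+|d|\ge1/C$, and put $s_g^2=s_1^2a^2+s_2^2d^2$. Then $g$ beats the linear kernel with probability $\Phi(-\mu_g/s_g)+o(1)$, which stays away from $0$ and $1$. By Cauchy--Schwarz, $-\mu_g/s_g\le2(B_1^2/s_1^2+B_2^2/s_2^2)^{1/2}$, a bound that does not depend on the kernel.
\end{remark}

\subsection{Limits on estimating the risk gap}
The risk estimator of \cite[Theorem 2]{src} depends on $(g,\lambda)$ only through $\gamma$, so it cannot rank kernels. We show that no other procedure can do so consistently, even in the simplest model. For $\Sigma=I$, let $M_{jl}$ be the integral of $\xi^j(\xi+\gamma)^{-l}$ against the Mar\v{c}enko--Pastur law associated with $XX^T/p$, and put
\[
\mathcal V=M_{12}M_{14}+M_{13}^2,\qquad \pi_0=(M_{23}M_{25}+M_{24}^2)/\mathcal V .
\]
The ratio $\pi_0$ stays away from $0$, and also from $1$, because $\xi/(\xi+\gamma)$ does so on the support of this law.

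\begin{theorem}[The data do not determine the winner]\label{th2}
Let $\Sigma=I$ and $f(x)=\beta^Tx$, where $\beta\sim\mathcal N(0,\theta I/p)$ is independent of $(X,\epsilon)$. Let Assumptions 1 and 2 hold, let $|a|+|d|\ge1/C$, and let $\gamma=\sigma^2/\theta$ be a fixed interior point of $\cI$. Then
\[
\cG_g=\mu_g+s_g\big(\sqrt{\pi_0}\,Z+\sqrt{1-\pi_0}\,\tilde Z\big)+o_P(1),
\]
where
\[
\mu_g=\frac{2m\theta}{1-\Delta}(a^2+c\Delta d^2),\qquad s_g^2=\frac{8\sigma^4\mathcal V}{c^2}(a^2+cd^2).
\]
The variable $Z$ is a function of $(X,y)$ and converges in law to $\mathcal N(0,1)$. The conditional law of $\tilde Z$ given $(X,y)$ converges to $\mathcal N(0,1)$ in probability. Consequently, among all rules that guess the sign of $\cG_g$ from $(X,y,\theta,\sigma)$, the smallest error probability is
\begin{equation}\label{err}
\E_{\xi\sim\mathcal N(0,1)}\,\Phi\Big(-\frac{|\mu_g+s_g\sqrt{\pi_0}\,\xi|}{s_g\sqrt{1-\pi_0}}\Big)+o(1),
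\end{equation}
which is bounded away from zero.
\end{theorem}

The proof is in Appendix B. The bound applies in particular to every form of cross-validation.

\subsection{Kernel optimization}\label{opt}
For a finite-index target, call a kernel \emph{best} if it minimizes the mean $\mu_g$ of the limit law. By \eqref{main}, this happens exactly when $(a,d)$ equals
\[
a_\star=\frac{\|J\|_F^2}{2\tau_2^2cm\cE},\qquad d_\star=\frac{B_2}{A_2}.
\]
The cubic $g(\xi)=\xi+a_\star\xi^2+\frac{d_\star-2a_\star\tau}{3\tau^2}\xi^3$ is therefore always best.

For $\Sigma=I$ the formulas simplify. Put
\[
\theta_1=\|\beta\|^2,\qquad\theta_2=\tfrac12\|J\|_F^2,\qquad
\omega=\tfrac12\cov(\|x\|^2,h^2),\qquad\chi=\tfrac12\cov(\|x\|^2,h\,\beta^Tx),
\]
and assume $\theta_1\ge1/C$. The first two are the variances of the linear and quadratic components of $f$. Now $T=1/(1+m)$ is a scalar, $\Delta=cm^2T^2$ and $(cm)^{-1}=\gamma+T$. These relations give
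\[
cm\cE-\theta_1=\frac{cm(\sigma^2+\E h^2-\theta_1\gamma)}{1-\Delta},\qquad
\partial_\gamma\cE=-\frac{2cm^2T^3(cm\cE-\theta_1)}{(1-\Delta)^2}.
\]
So Assumption~\ref{a4} holds with the familiar value $\gamma_\star=(\sigma^2+\E h^2)/\theta_1$ (compare \cite{dw}), as soon as $\cI$ contains a fixed neighborhood of it. At this value $cm\cE=\theta_1$. Next,
\[
\cov(\|x\|^2,\rho\rho_t)=2mm_t\big(\omega+\chi(T+T_t)+\theta_1TT_t\big).
\]
In $B_2$, the contribution of the last summand cancels the trace term. Using $mT^2=\Delta(\gamma+T)$, we get $B_2=\frac{2cm\Delta}{1-\Delta}(\omega+\chi(T-\gamma_\star))$. Hence
\begin{equation}\label{iso}
\mu_g=\frac{2m\theta_1}{1-\Delta}\big[a(a-2a_\star)+c\Delta\,d(d-2d_\star)\big],\qquad
a_\star=\frac{\theta_2}{\theta_1},\qquad d_\star=\frac{\omega+\chi(T-\gamma_\star)}{\theta_1}.
\end{equation}
The value $a_\star$ agrees with the Gaussian process principle of matching the kernel to the spectrum of the target \cite{rw}. The value $d_\star$ is not a function of that spectrum, since $\chi$ depends on the relative sign of the linear and cubic components.

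\section{Examples}\label{sec4}
We take $\Sigma=I$. The numbers below are evaluations of \eqref{iso}, not simulations. The kernel $(1+r\xi)^j$ has $a=(j-1)r/2$ and $d=(1+r)^{j-1}-1$. The kernel $e^{r\xi}$ has $a=r/2$ and $d=e^r-1$. The kernel $\tanh(r\xi)$ has $a=0$ and $d=-\tanh^2r$.

\subsection{The sine target}
For $f(x)=\sin(\one^Tx/\sqrt p)$, the target of \cite{src}, we have $\theta_1=e^{-1}$, $\theta_2=0$, $\chi=-\theta_1/2$ and $\omega=e^{-2}$. With $\sigma^2=c=1/2$, this gives
\[
\mu_g\approx0.822\,a^2+0.050\,d(d-1.77).
\]
Both $e^\xi$ and $\tanh\xi$ have $\mu_g>0$. A best kernel is close to $\xi+0.29\,\xi^3$, and its whole advantage comes from giving less weight to long input vectors.

\subsection{A target for which the sigmoid kernel is best}
Let $f(x)=\xi+0.1(\xi^3-3\xi)$ with $\xi=\one^Tx/\sqrt p$, and let $\sigma^2=2$. Then $a_\star=0$ and $d_\star=0.18+0.3(T-2.06)$, which lies in $(-1,0)$ for every $c$. So $\tanh(r\xi)$ with $\tanh^2r=-d_\star$ is best and has $\mu_g<0$. A non-affine power series with nonnegative coefficients has $d>0$, and hence $\mu_g>0$. By Schoenberg's theorem, this covers every non-affine kernel in our class that is positive definite in all dimensions.

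\subsection{A target that depends on the norm}
Let $f(x)=\one^Tx/\sqrt p+Y+Y^2$, where $Y=(\|x\|^2-p)/\sqrt p$. Then $\chi=0$ and $\omega\sim8\sqrt p$. The first part of Theorem~\ref{th1} gives
\[
\min_\cI\cR_g-\min_\cI\cR_\lin=-\frac{32\,cm\Delta}{1-\Delta}\,\frac d{\sqrt p}+o_P(p^{-1/2}).
\]
Here the kernel with the larger $d$ wins with probability tending to one. The second part of the theorem thus needs some restriction on $f$.

\section{Concluding Remarks}\label{sec5}
For finite-index targets, the tie between inner-product kernels is broken at order $1/p$ by two features of the kernel. A best kernel can be written down, but its advantage is comparable to a fluctuation that the data reveal only in part. Our results concern Gaussian inputs and tuning over a compact range of positive effective ridges. Other input distributions, and the fluctuations of the gap for targets of unbounded index, remain open.

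\section*{Appendix A\\Proof of Theorem \ref{th1}}
We first study bilinear forms in the coefficient vectors of linear ridge regression. We then expand the risk gap in these forms, minimize over $\gamma$, and prove the Gaussian limit.

\subsection*{1. Conventions and tools}
For deterministic $\varepsilon$, write $Y\prec\varepsilon$ or $Y=O_\prec(\varepsilon)$ if $(\E\|Y\|^j)^{1/j}\le C_{j,\delta}\,p^\delta\varepsilon$ for all $j\ge1$ and $\delta>0$. Such bounds pass to products, conditional expectations and maxima of polynomially many variables. Write $Y\simeq\tilde Y$ if $Y-\tilde Y\prec p^{-1/2}$. All bounds depend only on the constants in the assumptions.

From now on $x=x_1$, and $\E_1$ integrates over the first sample and its noise. A prime marks a quantity computed without that sample, and $u_{-1}$ is the vector $u$ without its first entry. Put $[A]=x^TAx-\tr A\Sigma$, and let $[A]_j$ be the same expression in $x_j$. For symmetric matrices, $\E[A][\tilde A]=2\tr A\Sigma\tilde A\Sigma$.

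Fix $t_0>0$ with $t_0\|\Sigma\|\le1/2$. For $|t|\le t_0$ and $\gamma\in\cI$, let
\[
W=\frac{XX^T}p,\quad S_t=(I+t\Sigma)^{-1},\quad G_t=\Big(\frac{XS_tX^T}p+\gamma I\Big)^{-1},\quad R_t=\Big(S_t^{-1}+\frac{X^TX}{p\gamma}\Big)^{-1}.
\]
We have $1/C\le m_t\le C$, $0\preceq F_t\preceq I$ and $\frac1n\tr F_t=1-cm_t\gamma$. Hence $\frac1n\tr F_tF_{t'}$ stays away from $0$ and $1$, even if the two factors use different $\gamma$. By the implicit function theorem, each derivative of $m_t$ in $(t,\gamma)$ is bounded. We use four standard facts.

(F1) We have $X\prec\sqrt p$. Let $Y$ be a polynomial of bounded degree in $x$, with coefficients independent of $x$. By hypercontractivity, its conditional moments are controlled by $\E_1Y^2$. If $\E_1Y=0$ and $\nabla Y\prec\varepsilon$, the Poincar\'e inequality therefore gives $Y\prec\varepsilon$. In particular, $[A]\prec\varepsilon$ if $\|A\|_F\prec\varepsilon$.

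(F2) If $Y$ is a symmetric scalar function of the samples and $Y-Y'\prec\varepsilon$, then $Y-\E Y\prec\sqrt n\,\varepsilon$. This is Burkholder's inequality for the Doob martingale.

(F3) Estimates can be differentiated in the parameters. Suppose that $Y\prec\varepsilon$ uniformly on a fixed parameter interval, where $\varepsilon\ge p^{-10}$, and that each derivative of $Y$ is $\prec p^{10}$. Finite differences with step $p^{-\delta}$ give, for $l>j$,
\[
\partial^jY\prec p^{j\delta}\varepsilon+p^{10-(l-j)\delta}.
\]
Taking $l$ large shows that $\partial^jY\prec\varepsilon$. Integrating $\partial^{j+1}Y$ gives the same bound for $\sup|\partial^jY|$. The crude derivative bounds hold below because each derivative of $S_t$, $G_t$ and $R_t$ is $\prec1$.

(F4) For deterministic unit vectors, $e^T(R_t-T_t)\tilde e\prec p^{-1/2}$. This is \cite[Theorem 1.1]{hlnv}, applied to data with covariance $S_t\Sigma$. Hence $\frac1p\tr AR_t\simeq\frac1p\tr AT_t$ for bounded deterministic $A$. The same holds for $R_t'$, which differs from $R_t$ by a bounded matrix of rank one.

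\subsection*{2. The nonlinear parts of the kernel matrix}
Let $\varsigma_j=x_j^T\Sigma x_j/p^2=\tau_2/p+O_\prec(p^{-3/2})$. With $\xi=x_j^Tx_0/p$, define the Hermite polynomials in $x_0$
\[
h_{2j}=\xi^2-\varsigma_j,\qquad h_{3j}=\xi^3-3\varsigma_j\xi,\qquad h_{4j}=\xi^4-6\varsigma_j\xi^2+3\varsigma_j^2,
\]
and the centered quadratic kernel
\[
q(x_j,x_0)=p^{-2}\tr(x_jx_j^T-\Sigma)(x_0x_0^T-\Sigma)=\xi^2-\varsigma_j-\varsigma_0+\tau_2/p .
\]
Let $N_l$ and $Q$ have zero diagonal and $(i,j)$ entries $h_{lj}(x_i)$ and $q(x_i,x_j)$. Put $D=\diag(W_{ii}-\tau)\prec p^{-1/2}$ and
\[
H=aQ+dD .
\]

\begin{lemma}\label{l1}
For $l=2,3,4$, the Gram matrix of $(h_{lj})_j$ in $L^2(x_0)$ is $\prec p^{-l}$, and $N_l\prec p^{(1-l)/2}$. Moreover $Q\prec p^{-1/2}$, and the Gram matrix of $(q(x_j,\cdot))_j$ is $2p^{-2}(\tau_2^2I+O_\prec(p^{-1/2}))$.
\end{lemma}
\begin{proof}
The first Gram matrix has entries $l!(x_i^T\Sigma x_j/p^2)^l$. They are $\prec p^{-l}$ on the diagonal and $\prec p^{-3l/2}$ off it. Bounding row sums gives the first claim.

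The matrix $N_l$ is four times the average of its restriction to $\mathcal J\times\mathcal J^c$ over all subsets $\mathcal J$. Given $(x_j)_{j\notin\mathcal J}$, the rows of this block are independent. Their second moment matrix is a submatrix of the Gram matrix, and their squared norms are $\prec p^{1-l}$. The matrix Rosenthal inequality \cite[Theorem A.1]{cgt} bounds each moment of the norm of a sum of independent positive semidefinite matrices, up to a logarithmic factor, by the norm of its mean plus the corresponding moment of the largest summand norm. Thus the squared norm of the block is $\prec p^{1-l}$.

Off the diagonal, $Q_{ij}-(N_2)_{ij}=\tau_2/p-\varsigma_i\prec p^{-3/2}$, so $Q\prec p^{-1/2}$. Finally, $\frac{p^2}2\E_{x_0}q(x_i,x_0)q(x_j,x_0)$ is the kernel $q$ for the data $\Sigma^{1/2}x_i$, whose covariance is $\Sigma^2$. Its diagonal entries are $\simeq\tau_2^2$, and the bound on $Q$ applies to the rest.
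\end{proof}

\subsection*{3. Linear ridge fits}
Let $\tilde\epsilon$ be an independent copy of the noise, regarded as part of the samples. A \emph{label} is a function $\psi=\varrho h(x)+\beta_\psi^Tx+c_1\epsilon+c_2\tilde\epsilon+c_3$ with bounded deterministic coefficients. A \emph{fit} is a vector $u=G_t(\psi_i)_{i\le n}$, where $\psi_i$ is a label evaluated on sample $i$. It is \emph{centered} if $c_3=0$. Each fit has its own label and its own $(t,\gamma)$, and we index the associated quantities by $u$. Put
\[
b_u=S_uX^Tu/p,\qquad r_u=\psi_u-x^Tb_u',\qquad \hat u=cm_ur_u,\qquad \bar r_u=\psi_u-x^TF_u\beta_u,
\]
with $\psi_u$ evaluated on the first sample. Let $L_u=G_u'X'S_u/p\prec p^{-1/2}$. Block inversion gives
\begin{equation}\label{loo}
u_1=(G_u)_{11}r_u,\qquad u_{-1}=u'-u_1L_ux,\qquad b_u=b_u'+u_1R_u'x/p,
\end{equation}
and
\begin{equation}\label{g11}
(G_u)_{11}=(\gamma_u+x^TR_u'x/p)^{-1}=\bar G_u-\bar G_u^2[R_u']/p+O_\prec(p^{-1}).
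\end{equation}
Here $\bar G_u=(\gamma_u+\frac1p\tr\Sigma R_u')^{-1}\simeq cm_u$ by (F4). Since $u\prec\sqrt p$ and $b_u'\prec1$, we get $r_u\prec1$ and $u_1\simeq\hat u$. By exchangeability, $\max_i|u_i|\prec1$. Define
\[
\Delta_{uv}=\frac1n\tr F_uF_v,\qquad \ip uv=\frac{c^2m_um_v\E\bar r_u\bar r_v}{1-\Delta_{uv}},\qquad \mathsf U_u=m_u\bar r_u+\zeta_u,
\]
where the $\zeta_u$ are centered jointly Gaussian, independent of the samples, with covariances $\Delta_{uv}\ip uv/c^2$.

\begin{lemma}\label{l2}
For fits $u,v$ and bounded deterministic $e,A$,
\begin{gather}
e^Tb_u\simeq e^TF_u\beta_u,\qquad b_u^TAb_v\simeq\beta_u^TF_uAF_v\beta_v+\frac{\ip uv}{cp}\tr\Sigma T_uAT_v,\label{de1}\\
\frac{u^Tv}n\simeq\E_1\hat u\hat v\simeq\ip uv,\qquad \frac{\one^Tu}n\simeq cm_u\E\psi_u,\qquad \frac1n\sum_ju_j[J]_j\simeq cm_u\varrho_u\|J\|_F^2 .\label{de2}
\end{gather}
The same estimates hold with the first sample removed from $u,v,b_u,b_v$. If $f$ has finite index, then for any four fits, $\E_1\prod\hat u\simeq c^4\,\E\prod\mathsf U_u$.
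\end{lemma}
\begin{proof}
Since $\tr AJ=\E h[A]$, we have $\|J\|_F\le C$ and $[J]_j\prec1$. By \eqref{loo}, removing the first sample changes each of the five left-hand sides by $O_\prec(1/p)$. By (F2), it suffices to compute their means. For the last two, use exchangeability and $u_1\simeq\hat u$.

Exchangeability also gives
\[
\E e^TS_u^{-1}b_u=c^{-1}\E[u_1e^Tx]\simeq m_ue^T\Sigma(\beta_u-\E b_u).
\]
As $S_u^{-1}+m_u\Sigma=T_u^{-1}$, replacing $e$ by $T_ue$ proves the first claim. Similarly, by \eqref{loo} and (F4),
\[
\E b_u^TS_u^{-1}Ab_v=c^{-1}\E[u_1x^TAb_v]\simeq m_u\E(\beta_u-b_u)^T\Sigma Ab_v+\frac{\E u_1v_1}{cp}\tr\Sigma AT_v .
\]
Replacing $A$ by $T_uA$ gives the second claim, with $\E u_1v_1$ in place of $\ip uv$. The case $A=\Sigma$ then yields
\[
\E_1\hat u\hat v\simeq c^2m_um_v\E\bar r_u\bar r_v+\Delta_{uv}\E u_1v_1 .
\]
Taking expectations shows that $\E u_1v_1\simeq\ip uv$. This completes \eqref{de1} and \eqref{de2}.

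For the last claim, write $m_ur_u=m_u\bar r_u-m_ux^T(b_u'-F_u\beta_u)$. The $\bar r_u$ depend on $x$ through boundedly many deterministic linear forms, which we may take independent and of unit variance. By \eqref{de1}, the Gaussian corrections have conditional covariance $\simeq0$ with these forms, and $\simeq\Delta_{uv}\ip uv/c^2$ with each other. Remove their projections on the forms and apply Wick's formula.
\end{proof}

\subsection*{4. Bilinear forms in the fits}
Call $\phi$ \emph{simple} if $\phi\prec1$ and $\phi$ depends on the first sample only through its noise, $h(x)$, and boundedly many linear forms in $x$. Call $Y$ \emph{flat} if $Y\prec1$, $Y$ lies in the second or third Wiener chaos of $x$, and the supremum of its top-degree part over the unit ball is $\prec p^{-1/2}$. In both definitions the coefficients may depend on the other samples. Thus $r_u$ is simple, and $[A]$ is flat if $A\prec p^{-1/2}$.

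\begin{lemma}\label{l3}
Let $f$ have finite index, $\phi$ be simple and $Y$ be flat. Then $\E_1\phi Y\simeq0$. If $Y,\tilde Y$ are flat of degree two, then $\E_1\phi Y\tilde Y\simeq\E_1\phi\;\E_1Y\tilde Y$.
\end{lemma}
\begin{proof}
Write $x=\Sigma^{1/2}z$. Then $\phi$ depends on $z$ through $\Pi z$, for an orthogonal projection $\Pi$ of bounded rank. The conditional expectation $\E_1[Y\,|\,\Pi z]$ lies in the same chaos as $Y$, and its top-degree part is the restriction of that of $Y$. It involves boundedly many variables, so it is $\prec p^{-1/2}$. This proves the first claim.

In degree two, replacing $z$ by $(I-\Pi)z$ and recentering changes $Y$ by a centered quadratic form of bounded rank and norm $\prec p^{-1/2}$. After this change, $Y$ and $\tilde Y$ are conditionally independent of $\phi$.
\end{proof}

Set $\Xi_{uv}=u^THv-u'^TH'v'$, $\eta=2\tau_2^2a^2/c^2+2\tau_2d^2/c$, and
\[
\Lambda_{uv}=cm_um_v\cov(\|x\|^2,\bar r_u\bar r_v)-\frac2p\ip uv\tr\Sigma(F_u+F_v-F_uF_v).
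\]
By Cauchy--Schwarz, $\Lambda_{uv}=O(\sqrt p)$. For finite index, conditioning $\|x\|^2$ on $\Pi z$ gives $\Lambda_{uv}=O(1)$. The same bounds hold for its derivatives in the parameters.

\begin{lemma}\label{l4}
For all fits, $(Hv)_1\prec p^{-1/2}$, $\Xi_{uv}\prec p^{-1/2}$, and
\begin{equation}\label{size}
u^THv=d\Lambda_{uv}+O_\prec(1).
\end{equation}
Suppose that $f$ has finite index. Let $G_\circ$ and $m_\circ$ correspond to any further choice of $(t,\gamma)$, and let $\tilde u,\tilde v$ be fits. Then
\begin{gather}
u^THG_\circ Hv\simeq\eta\,cm_\circ\ip uv,\qquad u^TD^2v\simeq\frac{2\tau_2}c\ip uv,\qquad u^TN_3v\simeq0,\label{lln}\\
n\E_1[u_1(Hv)_1\Xi_{\tilde u\tilde v}]\simeq\frac{2\tau_2^2a^2}{c^2}\big(\ip u{\tilde u}\ip v{\tilde v}+\ip u{\tilde v}\ip v{\tilde u}\big)+2\tau_2c^3d^2\,\E\mathsf U_u\mathsf U_v\mathsf U_{\tilde u}\mathsf U_{\tilde v}.\label{varr}
\end{gather}
If moreover $u$ and $v$ are centered, then
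\begin{equation}\label{mean}
n\E_1[u_1(Hv)_1]\simeq a\,m_um_v\varrho_u\varrho_v\|J\|_F^2+d\Lambda_{uv}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the first row.} Let $\mathbf q=(q(x_j,x))_{j\ge2}\prec p^{-1/2}$ and $\mathbf n=(h_{3j}(x))_{j\ge2}\prec p^{-1}$. Their Jacobians in $x$ are
\[
\tfrac2p\diag(W_{1j})X'-\tfrac2{p^2}\one x^T\Sigma\prec p^{-1},\qquad \tfrac3p\diag(h_{2j}(x))X'\prec p^{-3/2}.
\]
Their entries are orthogonal to linear functions of $x$, so (F1) gives
\begin{equation}\label{cross}
\mathbf q^TL_ux\prec p^{-1},\qquad \mathbf n^TL_ux\prec p^{-3/2}.
\end{equation}
The three polynomials
\[
Y_D=\sqrt p\,D_{11}=[I/\sqrt p],\qquad Y_u=\sqrt p\,\mathbf q^Tu'=\Big[p^{-3/2}\sum_{j\ge2}u_j'(x_jx_j^T-\Sigma)\Big],\qquad p\,\mathbf n^Tu'
\]
are flat, by Lemma~\ref{l1}, $\max_j|u_j'|\prec1$ and $X\prec\sqrt p$. For the third, the top-degree part is at most $p^{-2}\max_j|u_j'|\,\|X\|^3$ on the unit ball. Lemmas \ref{l1} and \ref{l2} give
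\begin{equation}\label{covs}
\E_1Y_D^2=2\tau_2,\qquad \E_1Y_uY_v\simeq\frac{2\tau_2^2}c\ip uv,\qquad \E_1Y_DY_u=\frac2{p^2}\sum_{j\ge2}u_j'[\Sigma^2]_j\simeq0 .
\end{equation}
Put $z_v=a\mathbf q-H'L_vx$. By \eqref{loo} and \eqref{cross},
\begin{equation}\label{row}
\sqrt p\,(Hv)_1\simeq dY_D\hat v+aY_v,\qquad (Hv)_{-1}=H'v'+v_1z_v .
\end{equation}
The linear form $\sqrt p\,x^TL_u^TH'v'$ is simple. The quadratic form $\sqrt p\,x^TL_u^TH'L_vx$ has a matrix of norm $\prec1/p$, so it is $\simeq$ its conditional mean, which is $\prec1$. With \eqref{cross}, this shows that
\begin{equation}\label{simp}
\sqrt p\,x^TL_u^T(Hv)_{-1}\simeq\text{a simple variable}.
\end{equation}
Since $\Xi_{uv}=u_1(Hv)_1+v_1u'^Tz_v-u_1x^TL_u^T(Hv)_{-1}$, we obtain
\begin{equation}\label{inc}
\sqrt p\,\Xi_{uv}\simeq dY_D\hat u\hat v+a(\hat uY_v+\hat vY_u)+\text{a simple variable}.
\end{equation}
This proves the first two bounds. For finite index, multiply \eqref{row} by $u_1$ and by \eqref{inc} for $(\tilde u,\tilde v)$. Lemma~\ref{l3}, \eqref{covs} and Lemma~\ref{l2} then give \eqref{varr}.

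\emph{Step 2: the mean of the $D$ part.} By \eqref{g11},
\begin{equation}\label{dmean}
n\E_1[u_1D_{11}v_1]\simeq\frac{\bar G_u\bar G_v}c\Big(\E_1\big([I]r_ur_v\big)-\frac1p\E_1\big([I]\,[\bar G_uR_u'+\bar G_vR_v']\,r_ur_v\big)\Big).
\end{equation}
Write $r_u=\psi_u^\perp+x^Te_u$, where $\psi_u^\perp=\psi_u-x^T\beta_u$ and $e_u=\beta_u-b_u'$. Then
\[
\E_1\big([I]r_ur_v\big)=\E\big([I]\psi_u^\perp\psi_v^\perp\big)+\E\big([I]\psi_u^\perp x\big)^Te_v+\E\big([I]\psi_v^\perp x\big)^Te_u+2e_u^T\Sigma^2e_v .
\]
The three deterministic expectations have norm $O(\sqrt p)$ in general and $O(1)$ for finite index. By \eqref{de1}, the last display equals
\[
\cov(\|x\|^2,\bar r_u\bar r_v)+\frac{2\ip uv}{cp}\tr\Sigma^3T_uT_v,
\]
with respective errors $O_\prec(1)$ and $O_\prec(p^{-1/2})$. The second term of \eqref{dmean} is always $\prec1$. For finite index, Lemma~\ref{l3} and (F4) show that it contributes $\simeq-\frac2p\ip uv\tr\Sigma(F_u+F_v)$. So \eqref{dmean} is $\Lambda_{uv}+O_\prec(1)$ in general, and $\simeq\Lambda_{uv}$ for finite index.

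\emph{Step 3: the mean of the $Q$ part.} Put $Y_*=p\,\mathbf q^TL_vx\prec1$. By \eqref{loo} and \eqref{g11},
\begin{equation}\label{qmean}
n\E_1[u_1(Qv)_1]\simeq\frac{n\bar G_u}{\sqrt p}\E_1(r_uY_v)-\frac{\bar G_u^2}c\E_1\big(r_u[R_u'/\sqrt p]\,Y_v\big)-\frac1c\E_1(\hat u\hat vY_*).
\end{equation}
By \eqref{de2}, the first term is
\[
\frac{n\bar G_u\varrho_u}{p^2}\sum_{j\ge2}v_j'[J]_j\simeq m_um_v\varrho_u\varrho_v\|J\|_F^2 .
\]
The other two are $\prec1$. Together with Step 2, exchangeability and (F2), this proves \eqref{size}.

Now let $f$ have finite index and $u,v$ be centered. The second term of \eqref{qmean} is $\simeq0$ by Lemma~\ref{l3}, because $\E_1r_u=0$. The polynomial $Y_*$ is odd and cubic, and on the unit ball its top-degree part is at most $p^{-1}(\|X\|^2+n\|\Sigma\|)\|L_v\|\prec p^{-1/2}$. Its third-chaos component is therefore flat and can be dropped. Its linear component is $\vartheta^Tx$, where
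\[
\vartheta=\E_1\nabla Y_*=\sum_{j\ge2}\vartheta_j,\qquad \vartheta_j=\tfrac2p(x_jx_j^T-\Sigma)\Sigma\,\ell_j,
\]
and $\ell_j^T$ is the row of $L_v$ for sample $j$. For a deterministic unit vector $e$, we have $e^T\vartheta_j\prec1/p$. Multiplying the $x_j$ by independent random signs preserves their law and multiplies each $\vartheta_j$ by its own sign. Khintchine's inequality gives $e^T\vartheta\simeq0$. On the other hand,
\[
\E_1(x\,r_ur_v)=\varrho_u\varrho_v\E(xh^2)+\varrho_uJe_v+\varrho_vJe_u
\]
is $\prec1$ and lies in the column space of $\Sigma\Theta$, which is deterministic and of bounded dimension. Hence $\E_1(\hat u\hat v\,\vartheta^Tx)\simeq0$. This proves \eqref{mean}.

\emph{Step 4: proof of \eqref{lln}.} Put $j_v=(Hv)_1-x^TL_\circ^T(Hv)_{-1}\prec p^{-1/2}$. Block inversion gives $(G_\circ Hv)_1=(G_\circ)_{11}j_v$ and
\[
u^THG_\circ Hv=(H'u'+u_1z_u)^TG_\circ'(H'v'+v_1z_v)+(G_\circ)_{11}j_uj_v .
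\]
Here $H'u'\prec1$ and $z_v\prec p^{-1/2}$. By (F1), $e^Tz_v\prec1/p$ for any $e\prec1$ independent of the first sample. So removing that sample changes the form by $O_\prec(1/p)$. By (F2), the form is $\simeq n\E[(Hu)_1(G_\circ)_{11}j_v]$. By \eqref{row}, \eqref{simp}, Lemma~\ref{l3} and \eqref{covs}, this is
\[
\simeq m_\circ\E(dY_D\hat u+aY_u)(dY_D\hat v+aY_v)\simeq\eta\,cm_\circ\ip uv .
\]
The matrices $D^2$ and $N_3$ are $\prec1/p$. Off the diagonal, the first row of $N_3$ is $\mathbf n$ and its first column is $\mathbf n+O_\prec(p^{-3/2})$. Also $\mathbf n^Tu'\prec1/p$. By \eqref{loo}, removing the first sample changes $u^TD^2v$ and $u^TN_3v$ by $O_\prec(1/p)$, so both are $\simeq$ their means. By \eqref{cross}, these are $\simeq c^{-1}\E(Y_D^2\hat u\hat v)$ and $\simeq c^{-1}\E(\hat u\,p\,\mathbf n^Tv')$. Lemma~\ref{l3} evaluates both.
\end{proof}

\subsection*{5. Expansion of the risk}
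The predictor \eqref{ckrr} is unchanged if $k$ and $\lambda$ are multiplied by the same nonzero constant. Since $\one^T\alpha=0$, it is also unchanged if a term $\ell(x)+\ell(\tilde x)$ is added to $k(x,\tilde x)$. A constant added to $f$ is absorbed by the offset. We may thus assume $g(0)=0$, $g'(0)=1$ and $\E f=0$. Let $a_3,a_4$ be the third and fourth Taylor coefficients of $g$. We may further replace $(k,\lambda)$ by
\[
k_*(x_j,x_0)=\frac{k(x_j,x_0)-a(\varsigma_j+\varsigma_0-\tau_2/p)-3a_4\tau_2^2/p^2}{1+3a_3\tau_2/p},\qquad \lambda_*=\frac\lambda{1+3a_3\tau_2/p}.
\]
In this part and the next we work on the event that $\max|W_{ij}|\le C$ and $\|K_*+\lambda_*I-W-\gamma I\|\le\gamma/2$ for all $\gamma\in\cI$. The first condition suffices for \eqref{kexp} below, which shows that this event has probability tending to one.

With $\xi=x_j^Tx_0/p$, Taylor's formula gives
\[
k_*(x_j,x_0)=\xi+aq(x_j,x_0)+a_3h_{3j}(x_0)+\mathrm{rem}_j(x_0).
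\]
The remainder is a combination, with bounded deterministic coefficients, of
\[
(\varsigma_j-\tau_2/p)\xi,\quad h_{4j},\quad \varsigma_jh_{2j},\quad \varsigma_j^2-\tau_2^2/p^2,\quad q/p,\quad h_{3j}/p,\quad O(|\xi|^5e^{C|\xi|}).
\]
The fourth and last terms are $\prec p^{-5/2}$ and can be bounded entrywise. The first is controlled by $\|X\|$, and the others by Lemma~\ref{l1}. It follows that the matrix $(\mathrm{rem}_j(x_i))_{i\ne j}$ is $\prec p^{-3/2}$, and that $u\mapsto\sum_ju_j\mathrm{rem}_j$ has norm $\prec p^{-2}$ as a map into $L^2(x_0)$. Expanding the diagonal entries around $\tau$, we get
\begin{equation}\label{kexp}
K_*+\lambda_*I=W+\gamma I+H+H_2+O_\prec(p^{-3/2}),
\end{equation}
where
\[
H_2=a_3N_3+\tfrac12g''(\tau)D^2-\tfrac{\tau_2}p\big(a+3a_3(\tau+\gamma)\big)I\prec p^{-1}.
\]
The inverse of \eqref{kexp} is
\begin{equation}\label{gexp}
G_g=G-GHG+GHGHG-GH_2G+O_\prec(p^{-3/2}).
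\end{equation}

Let $\alpha_t$ be the centered fit with label $h+x^TS_t\beta+\sigma\epsilon$. Put $\alpha=\alpha_0=Gy$ and $b=X^T\alpha/p$. Since $\dot G=GX\Sigma X^TG/p$,
\[
w:=\dot\alpha=GX\Sigma(b-\beta).
\]
From $(I-F_t)S_t=T_t$ we get $m_t\bar r_{\alpha_t}=\rho_t+\sigma m_t\epsilon$, and so $\ip\alpha\alpha=c^2m^2\cE$. By (F3), Lemmas \ref{l2} and \ref{l4} apply to $w$ and $\dot G$ after differentiating their right-hand sides. We write $\ip w\alpha=\partial_t\ip{\alpha_t}\alpha|_{t=0}$. Fact (F3) also makes the estimates below hold for the supremum over $\gamma\in\cI$.

The offset and the coefficients for the kernel $k_*$ are $\iota_g=\one^TG_gy/\one^TG_g\one$ and $\alpha_g=G_g(y-\iota_g\one)$. We have $n/\one^TG_g\one\prec1$, and $\one^T\alpha\prec\sqrt p$ by \eqref{de2}. Hence $\iota_g\prec p^{-1/2}$ and $\alpha_g-\alpha\prec1$. By orthogonality of the chaoses,
\begin{equation}\label{split}
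\begin{split}
\E_{x_0}(\widehat f-f)^2={}&\|X^TG_gy/p-\beta\|_\Sigma^2+\big(\iota_g^2P_g-2\iota_g\tilde P_g\big)\\
&+\Big\|h-\sum_j(\alpha_g)_j\big(aq(x_j,\cdot)+a_3h_{3j}\big)\Big\|_{L^2}^2+O_\prec(p^{-3/2}),
\end{split}
\end{equation}
where $P_g=1+\|X^TG_g\one/p\|_\Sigma^2$ and $\tilde P_g=\frac1p\one^TG_gX\Sigma(X^TG_gy/p-\beta)$. We compare each term with its value for the linear kernel.

\emph{First term.} By \eqref{gexp}, $p$ times its change is
\begin{equation}\label{t1}
\simeq-2w^TH\alpha+\alpha^TH\dot GH\alpha+2w^THGH\alpha-2w^TH_2\alpha .
\end{equation}
The last three terms are $\prec1$. For finite index, \eqref{lln} gives $\alpha^TH\dot GH\alpha\simeq\eta c\dot m\,c^2m^2\cE$. It also shows that the last two terms are $\simeq$ a bounded deterministic multiple of $\ip w\alpha$.

\emph{Second term.} We have $\tilde P_\lin=\one^Tw/p\simeq0$, $P_g\simeq P_\lin\prec1$ and $\tilde P_g\simeq\tilde P_\lin$. So this term is $\prec1/p$. For finite index, \eqref{size} also gives
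\begin{align*}
\one^T(G_g-G)y&=-(G\one)^TH\alpha+O_\prec(1)\prec1,\\
p(\tilde P_g-\tilde P_\lin)&=-(G\one)^THw-(\dot G\one)^TH\alpha+O_\prec(1)\prec1 .
\end{align*}
Then $\iota_g-\iota_\lin\prec1/p$, and the change in the second term is $\prec p^{-3/2}$.

\emph{Third term.} By Lemma~\ref{l1}, it is $\E h^2+O_\prec(p^{-1/2})$, and $p$ times its change is
\[
\simeq\frac{2\tau_2^2a^2}p\|\alpha\|^2-\frac{2a}p\sum_j\alpha_j[J]_j-2a_3\E_{x_0}\Big(h\cdot p\sum_j(\alpha_g)_jh_{3j}\Big)\prec1 .
\]
For finite index, the last summand is $\simeq0$ by Lemma~\ref{l3}, with $x_0$ in the role of the first sample. By \eqref{de2}, the other two are $\simeq2\tau_2^2cm^2\cE a^2-2am\|J\|_F^2$.

Let $\Gamma(\gamma)=p(\cR_g(\gamma)-\cR_\lin(\gamma))$ and $\mathcal S=\E_\epsilon[w^TH\alpha]$. Averaging over the noise, we have shown for every target that
\begin{equation}\label{gen}
\Gamma=-2\mathcal S+O_\prec(1)=-2d\,\partial_t\Lambda_{\alpha_t\alpha}|_{t=0}+O_\prec(1).
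\end{equation}
For finite index, using $1+\dot m=1/(1-\Delta)$ and evaluating $A_1,A_2$ at $\gamma$, we have
\begin{equation}\label{fin}
\Gamma\simeq-2\mathcal S+A_1a^2+A_2d^2-2am\|J\|_F^2+O(|\ip w\alpha|).
\end{equation}

\subsection*{6. Minimization over $\gamma$}
By \eqref{de1}, $\|b-\beta\|_\Sigma^2+\E h^2+\sigma^2\simeq\cE$. The $\gamma$-derivative of the left side is $-2w^T\alpha/p$, so (F3) gives
\begin{equation}\label{stat}
\ip w\alpha\simeq-\tfrac c2\,\partial_\gamma\cE .
\end{equation}
The right side vanishes at $\gamma_\star$. By \eqref{split} and \eqref{t1}, $\cR_g+\sigma^2=\cE+\varepsilon_g+O_\prec(1/p)$ uniformly on $\cI$, where
\[
\varepsilon_g=\E_\epsilon\|b-\beta\|_\Sigma^2+\E h^2+\sigma^2-\cE-2\mathcal S/p\prec p^{-1/2}.
\]
By (F3), $\sup|\partial_\gamma\varepsilon_g|\prec p^{-1/2}$. If $\gamma_g$ minimizes $\cR_g$, then Assumption~\ref{a4} gives
\[
(\gamma_g-\gamma_\star)^2/C\le|\gamma_g-\gamma_\star|\sup|\partial_\gamma\varepsilon_g|+O_\prec(1/p).
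\]
Hence $\gamma_g\simeq\gamma_\star$, and likewise $\gamma_\lin\simeq\gamma_\star$. By minimality,
\[
\Gamma(\gamma_g)\le\cG_g\le\Gamma(\gamma_\lin).
\]
Since $I-F=T$, the definition of $\Lambda$ and \eqref{stat} give $\partial_t\Lambda_{\alpha_t\alpha}|_{t=0}\simeq B_2$ at $\gamma_\star$. Its $\gamma$-derivative is $O(\sqrt p)$, so \eqref{gen} proves the first part of the theorem.

For finite index, \eqref{size} and (F3) give $\sup|\partial_\gamma\mathcal S|\prec1$. Then \eqref{fin} and \eqref{stat} yield
\begin{equation}\label{rep}
\cG_g\simeq-2\mathcal S(\gamma_\star)+A_1a^2+A_2d^2-2am\|J\|_F^2 .
\end{equation}

\subsection*{7. The Gaussian limit}
Let $f$ have finite index and $\gamma=\gamma_\star$. Here $a,d$ may be any bounded deterministic numbers. Let $\tilde\alpha_t$ and $\tilde w$ be built from $\tilde\epsilon$ in place of $\epsilon$. Then $\mathcal S-\mathcal S'=\E_{\tilde\epsilon}\Xi_{\tilde w\tilde\alpha}\prec p^{-1/2}$ and $nw_1(H\alpha)_1\prec\sqrt p$. By exchangeability and Taylor's formula, uniformly for bounded real $\xi$,
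\[
\E[\mathcal Se^{i\xi\mathcal S}]=n\E[w_1(H\alpha)_1e^{i\xi\mathcal S}]
\simeq\E\Big[e^{i\xi\mathcal S'}\,n\E_1\big[w_1(H\alpha)_1(1+i\xi\,\Xi_{\tilde w\tilde\alpha})\big]\Big].
\]
We evaluate the inner expectation by differentiating \eqref{mean} and \eqref{varr}. The first gives $\mu_{\mathcal S}=am\dot m\|J\|_F^2+dB_2$.

For the second, comparing covariances shows that $(\mathsf U_{\alpha_t},\mathsf U_{\tilde\alpha_t})$ has the law of $(U_t+V_t,U_t+\tilde V_t)$. Here $V,\tilde V$ are independent centered Gaussian processes, independent of $U$, with covariance $\sigma^2m_tm_{t'}/(1-\Delta_{tt'})$. In particular $\ip{\alpha_t}{\tilde\alpha_{t'}}=c^2\E U_tU_{t'}$. By \eqref{stat},
\begin{equation}\label{bal}
\E U\dot U+\E V\dot V=\ip w\alpha/c^2\simeq0 .
\end{equation}
The differentiated fourth moment in \eqref{varr} is therefore $\E(U\dot U+\E V\dot V)^2\simeq\var(U\dot U)$. So \eqref{varr} contributes $\sigma_{\mathcal S}^2=(s_1^2a^2+s_2^2d^2)/4$.

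The characteristic function $\varphi$ of $\mathcal S$ thus satisfies $\varphi'(\xi)=(i\mu_{\mathcal S}-\xi\sigma_{\mathcal S}^2)\varphi(\xi)+o(1)$ locally uniformly, with bounded coefficients. Integrating,
\[
\varphi(\xi)=\exp\big(i\xi\mu_{\mathcal S}-\xi^2\sigma_{\mathcal S}^2/2\big)+o(1).
\]
Define
\[
s_1Z_1=-2\big(\E_\epsilon w^TQ\alpha-m\dot m\|J\|_F^2\big),\qquad s_2Z_2=-2\big(\E_\epsilon w^TD\alpha-B_2\big).
\]
Then \eqref{rep} becomes \eqref{main}. Since $a,d$ were arbitrary, $(Z_1,Z_2)$ converges in law to $\mathcal N(0,I_2)$ once we know that $s_1,s_2$ are bounded below.

Differentiating \eqref{de2} for the fits $G_t\epsilon$ and $G\epsilon$ gives, for large $p$,
\[
c^2\E V\dot V\simeq\frac{\sigma^2}{np}\E\tr G^3X\Sigma X^T\ge1/C .
\]
By \eqref{bal}, $|\E U\dot U|\ge1/C$, which bounds $s_1$ below. Cauchy--Schwarz then gives $\E U^2\ge1/C$, and so $\var\zeta=\Delta\,\E U^2\ge1/C$. Conditioning on $x$,
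\[
\var(U\dot U)\ge\E(\rho\dot\zeta+\dot\rho\zeta)^2+\var\zeta\,\var\dot\zeta .
\]
If $s_2\to0$ along a subsequence, then $\var\dot\zeta\to0$ and in turn $\E\dot\rho^2\to0$. This forces $\E U\dot U\to0$, a contradiction. The remaining bounds on the coefficients follow from their definitions and $\Lambda=O(1)$. \hfill$\square$

\section*{Appendix B\\Proof of Theorem \ref{th2}}
With probability tending to one, $|\|\beta\|^2-\theta|\le p^{-1/3}$. Conditionally on such a $\beta$, Appendix A applies uniformly, with $h=0$ and $\gamma_\star=\sigma^2/\|\beta\|^2$. Since $\sup|\partial_\gamma\mathcal S|\prec1$, we may replace $\gamma_\star$ by $\gamma=\sigma^2/\theta$ in \eqref{rep}. With $cm\cE=\theta+o(1)$, this gives $\cG_g=\mu_g-2\mathcal S+o_P(1)$.

Put $\phi=X\beta$ and $M=(G^2HG+GHG^2)/2\prec p^{-1/2}$. Then $\alpha=G(\phi+\sigma\epsilon)$ and $w=G^2(\sigma W\epsilon-\gamma\phi)$, so
\[
-2\mathcal S=2\gamma\big(\phi^TM\phi-\theta\tr MW\big).
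\]
Write $\phi=\phi_0+\phi_1$, where $\phi_0=\E[\phi\,|\,X,y]=WGy$. Given $X$, these vectors are centered Gaussian with covariances $C_0=\theta W^2G$ and $C_1=\theta W-C_0$, and $\phi_1$ is independent of $y$. Thus $-2\mathcal S=2\gamma(Y_0+Y_1)$, where
\[
Y_0=\phi_0^TM\phi_0-\tr MC_0,\qquad Y_1=2\phi_0^TM\phi_1+\phi_1^TM\phi_1-\tr MC_1 .
\]
The variable $Y_0$ is a function of $(X,y)$, and $\var(Y_0\,|\,X)=2\tr(MC_0)^2$. Since $\|MC_1M\|_F\prec p^{-1/2}$,
\[
\var(Y_1\,|\,X,y)=4\phi_0^TMC_1M\phi_0+2\tr(MC_1)^2\simeq2\tr(\theta MW)^2-2\tr(MC_0)^2 .
\]

To evaluate the traces, apply the first estimate of \eqref{lln} to two fits with label $\epsilon$, using $t=0$ and three separate values of $\gamma$. Average over $\epsilon$ and differentiate in these values by (F3). For $j\ge2$ and $l\ge1$ we get
\[
\tr G^jHG^lH=\eta\,M_{0j}M_{0l}+o_P(1).
\]
For $\bar C\in\{\theta W,C_0\}$,
\[
2\tr(M\bar C)^2=\tr(G^4\bar CH\,G^2\bar CH)+\tr(G^3\bar CH\,G^3\bar CH).
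\]
As $WG=I-\gamma G$, both traces are combinations of those just computed. Therefore
\[
2\tr(\theta MW)^2=\eta\theta^2\mathcal V+o_P(1),\qquad 2\tr(MC_0)^2=\pi_0\eta\theta^2\mathcal V+o_P(1),
\]
and $4\gamma^2\eta\theta^2\mathcal V=s_g^2$.

Given $X$ and $(X,y)$ respectively, $Y_0$ and $Y_1$ are centered polynomials of degree two in a standard Gaussian vector. Their quadratic parts have operator norm $\prec p^{-1/2}$. After diagonalization, the $j$th cumulant of such a polynomial is seen to be at most $C_j$ times its variance times the $(j-2)$th power of that norm. Both are therefore conditionally asymptotically normal. The decomposition in the theorem follows, with $Z=2\gamma Y_0/(s_g\sqrt{\pi_0})$ and $\tilde Z=2\gamma Y_1/(s_g\sqrt{1-\pi_0})$.

In particular,
\[
\mathbb P(\cG_g>0\,|\,X,y)=\Phi\Big(\frac{\mu_g+s_g\sqrt{\pi_0}\,Z}{s_g\sqrt{1-\pi_0}}\Big)+o_P(1).
\]
The optimal rule guesses the conditionally more likely sign. Taking the expectation of its conditional error probability gives \eqref{err}. \hfill$\square$

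\end{document}
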